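# A Polynomial-Time Approximation Scheme for Sparse Approximation with Matérn Kernels of Non-Integer Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girosi (1997) showed that, on noiseless data, a Support Vector Machine solves the $L_1$ relaxation of the following problem: approximate a function, in the norm of a Reproducing Kernel Hilbert Space, by few kernels centered at the data points. We study this problem without relaxing it, for Matérn kernels of non-integer order in a fixed dimension. For every $\eta>0$ we give a polynomial-time algorithm that uses at most $(1+\eta)n$ centers and reaches the error of the best $n$ centers, up to an additive tolerance that affects the running time only through its logarithm. The target is any element of the space and the data points are arbitrary, so the dictionary can be arbitrarily coherent. With $\eta=0$ the problem is NP-hard in the plane. We also show that every local minimum of the $L_0$-penalized cost, with respect to changes of a bounded number of centers, is within a factor $1+\eta$ of the global minimum. This number and the degree of the polynomial depend on $\eta$, the order and the dimension, and our bounds on them are very large. Both results follow from a theorem that splits any kernel expansion into short pieces with almost no increase in energy.

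## 1 Introduction

Choosing the centers is one of the oldest questions about Radial Basis Functions. Girosi (1997) gave it an exact form. If the data are noiseless and the error is measured in the norm of the Reproducing Kernel Hilbert Space (RKHS), then the squared distance from the unknown target can be computed from the data, up to a constant. He regarded its minimization under an $L_0$ penalty as intractable, passed to the $L_1$ penalty, and obtained the Support Vector Machine (SVM). This leaves open how well the $L_0$ problem can be solved.

For a general dictionary it is NP-hard (Natarajan, 1995). Under a standard complexity assumption it stays hard even if many more terms and a larger error are allowed (Foster, Karloff and Thaler, 2015). The usual positive results depend on restricted eigenvalues or related quantities (Das and Kempe, 2011). For example, $O(\kappa n)$ terms match the best $n$, where $\kappa$ is a restricted condition number (Axiotis and Sviridenko, 2020). For kernel dictionaries $\kappa$ is unbounded, because data points can be arbitrarily close.

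Work on kernels has concentrated on greedy selection (Chen, Cowan and Grant, 1991) and on rates of convergence over classes of targets (DeVore and Ron, 2010; Santin, Wenzel and Haasdonk, 2023). Such rates do not compare an algorithm with the best choice for the target at hand. Wenzel and Iske (2024) found experimentally that exchanging centers improves on greedy selection.

In this paper we show that, for Matérn kernels of non-integer order in a fixed dimension, exchanges of a bounded number of centers solve the $L_0$ problem almost exactly. The commonly used orders $1/2$, $3/2$ and $5/2$ are included.

- Every local minimum of the penalized cost is within a factor $1+\eta$ of the global one (Theorem 4.1).
- The error of the best $n$ centers is reached, to any tolerance, in polynomial time with $(1+\eta)n$ centers (Theorem 4.2).
- In dimension at least two the extra centers cannot be avoided, unless P = NP (Proposition 2.2).

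The plan of comparing a local and a global optimum through many small moves comes from the approximation schemes for $k$-means (Cohen-Addad, Klein and Mathieu, 2016; Friggstad, Rezapour and Salavatipour, 2016). There the cost is a sum of positive local terms. Here the coefficients can be huge and cancel at every scale, so one part of an expansion may have an arbitrarily larger norm than the whole. We control these cancellations by adapting the finiteness principles of smooth extension theory (Fefferman, 2005; Shvartsman, 2006; Fefferman and Shvartsman, 2018).

The paper is organized as follows. Section 2 states the problem. Section 3 derives the splitting theorem from three lemmas, and section 4 draws the two main consequences. Section 5 collects some remarks. The lemmas are proved in appendices A, B and C.

## 2 From Support Vector Machines to the Choice of the Centers

The Matérn kernel of order $\nu>0$ on $\mathbb R^d$ is

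$$K(x,y)=\frac{2}{\Gamma(\nu)}\int_0^\infty t^{2\nu}e^{-t^2}e^{-|x-y|^2/4t^2}\,\frac{dt}{t}.\tag{1}$$

For $\nu=1/2$ it equals $e^{-|x-y|}$. Its Fourier transform is a multiple of $(1+|\omega|^2)^{-s}$, where $s=\nu+d/2$. We write $\mathcal H$ for its RKHS, $\|\cdot\|$ for the norm, and $K_x=K(\cdot,x)$.

We are given the values $y_x=f(x)$ of a target $f\in\mathcal H$ on a set $X$ of $l$ points. For $S\subset X$ let $P_S$ be the orthogonal projection onto the span of the $K_x$, $x\in S$, and let $K_S$ be their Gram matrix. By the reproducing property, the best squared error with centers $S$ is

$$e(S)=\|f-P_Sf\|^2=\|f\|^2-y_S^\top K_S^{-1}y_S .\tag{2}$$

Two sets of centers can therefore be compared using the data alone.

**Problem 2.1** *Minimize $e(S)$ over the sets $S\subset X$ with $|S|\le n$.*

We call the minimum $\sigma_n$. The penalized form of the problem is to minimize

$$E_\lambda(S)=e(S)+\lambda|S|,\qquad\lambda>0 .$$

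This is the $L_0$ cost of Girosi (1997, eq. 12), with the norm of his eq. 17.

The $L_1$ relaxation, which is the SVM without offset, can miss the minimum by an unbounded factor. Let $X$ consist of $l$ equally spaced points on a circle, with $l$ a fourth power, and let $f$ be the average of $K_x$ over the circle. The relaxed cost is strictly convex and symmetric, so for every value of its parameter the solution has either no centers or all $l$. For $\lambda=l^{-1/2}$ its cost is at least $\min(\|f\|^2,\sqrt l)$. The cost of $l^{1/4}$ equally spaced centers tends to zero.

An exact solution is also out of reach.

**Proposition 2.2** *Let $d\ge2$ and $\nu>0$. Unless P = NP, no algorithm finds a set with $|S|\le n$ and $e(S)\le\sigma_n+\epsilon$ in time polynomial in the length of the input and $\log(1/\epsilon)$.*

*Proof.* Consider $l$ points of an integer grid of polynomial size in the plane. It is NP-complete to decide whether $n$ of them have all pairwise distances greater than a given integer $R$. This is the independent set problem in unit disk graphs (Clark, Colbourn and Johnson, 1990).

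A distance greater than $R$ is at least $R'=\sqrt{R^2+1}$. As a function of the distance $u$, the kernel is decreasing, and $K(u)\asymp u^{\nu-1/2}e^{-u}$ for $u\ge1$. We can thus dilate the points by a polynomial factor $A$ such that

$$K(A)\le \frac1{2l^3},\qquad l^2K(AR')\le\frac{\kappa_0}4,\qquad\text{where }\kappa_0=K(AR).$$

Take all $y_x=1$. Write $K_S=I+B$, and let $\kappa$ be the largest entry of $B$. The quantity

$$1^\top K_S^{-1}1=|S|-1^\top B1+1^\top B(I+B)^{-1}B1$$

lies between $|S|-l^2\kappa$ and $|S|-\kappa$. It is at least $n-\kappa_0/4$ for a solution of the decision problem, and at most $n-\kappa_0$ for every other set of at most $n$ points. It remains to take $\epsilon\le\kappa_0/2$, which has polynomially many digits. ∎

## 3 Splitting a Kernel Expansion

From now on $\nu$ is not an integer. The letter $C$ denotes constants that depend only on $d$ and $\nu$, and $C_\tau$ may also depend on $\tau$.

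A *splitting* of a finite set $V$ is a finite family of weights $t_\alpha>0$ and non-zero functions $z_\alpha:V\to[0,1]$ with $\sum_\alpha t_\alpha z_\alpha=1$. Its *width* is the largest size of the support of a $z_\alpha$. Its *waste* is

$$\sum_\alpha t_\alpha\,\#\{v:\ 0<z_\alpha(v)<1\}.$$

Notice that $\sum t_\alpha\le\sum t_\alpha|\operatorname{supp}z_\alpha|\le|V|+\text{waste}$.

Let $U\subset\mathbb R^d$ have $N$ points, and let $w=\sum_{x\in U}b_xK_x$. For a function $\zeta$ we put $w[\zeta]=\sum_x\zeta(x)b_xK_x$.

**Theorem 3.1** *Let $\nu$ be non-integer. For every $\eta>0$ there is $k=k(\eta,d,\nu)$ with the following property. For every $U$ and $w$ there is a splitting $(t_\alpha,\zeta_\alpha)$ of $U$, of width at most $k$ and waste at most $\eta N$, such that*

$$\sum_\alpha t_\alpha\|w[\zeta_\alpha]\|^2\le(1+\eta)\|w\|^2 .$$

The waste matters because a center is removed only when its coefficient is cancelled exactly. To prove the theorem we cut $w$ into pieces arranged in a tree. The pieces interact mainly through their moments of order less than $\nu$, and we regroup them so that these moments cancel.

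### 3.1 Flows on trees

Let $\mathcal P$ be a real vector space of dimension $D$, and let $0<\rho<1$. We denote the parent of a node $Q$ by $Q^-$. A *normed tree* is a finite rooted tree in which every node carries a functional $\mu_Q\in\mathcal P^*$ and a Euclidean norm $|\cdot|_Q$ on $\mathcal P$, with

$$|p|_{Q^-}\le\rho\,|p|_Q .$$

The dual norm is written $\|\cdot\|_Q$. A *field* assigns an element $p_Q\in\mathcal P$ to each node. Its *slope* is $\max_Q|p_Q-p_{Q^-}|_Q$, where $p_{Q^-}=0$ at the root.

For real numbers $z_Q$, let $F_Q(z)$ be the sum of $z_{Q'}\mu_{Q'}$ over the subtree of $Q$, including $Q$ itself. We define

$$\operatorname{cost}(z)=\sum_Q\|F_Q(z)\|_Q=\max_{\text{slope}(p)\le1}\ \sum_Qz_Q\,\mu_Q(p_Q).\tag{3}$$

The second equality is summation by parts.

**Lemma 3.2** *For every $\tau>0$ there is $k_1=k_1(\tau,D,\rho)$ with the following property. The $J$ nodes of any binary normed tree have a splitting of width at most $k_1$ and waste at most $\tau J$ such that $\sum t_\alpha\operatorname{cost}(z_\alpha)\le C(D,\rho)\operatorname{cost}(1)$.*

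### 3.2 Cutting the expansion

Fix an integer $r>s$ and put $\rho_0=(2/3)^{1/d}$. For a dyadic cube $I$ of side $\delta$ let

$$\|\chi\|_I=\max_{|\beta|\le2r}\delta^{|\beta|}\sup|\partial^\beta\chi| .$$

**Lemma 3.3** *Let $0<\tau\le\tau_0(d,\nu)$, and let $m$ be an integer with $1\le m\le N$. There is a binary tree with at most $9N/m$ nodes, in which every node has a smooth function $\chi_Q\ge0$, with $\chi_{\rm root}=1$, and every internal node has a dyadic cube $I_Q$ of side $\delta_Q$ and a point $x_Q\in I_Q$, such that the following hold.*

*(a) The functions $\pi_Q=\chi_Q-\sum_{Q'\text{ child of }Q}\chi_{Q'}$ are non-negative. Each is positive on at most $3dm$ points of $U$. There are at most $(1+C\tau)N$ pairs $(Q,x)$ with $x\in U$ and $\pi_Q(x)>0$.*

*(b) The functions of the children of $Q$ are supported in $5I_Q$. If the internal node $Q'$ lies $i$ generations below $Q$, then $\delta_{Q'}\le\min(1,3\rho_0^i)\,\delta_Q$ and $|x_{Q'}-x_Q|\le\sqrt d\,\delta_Q$.*

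*(c) The numbers $W(I)=\sum_{Q:\,I_{Q^-}=I}\|\chi_Q\|_I$ satisfy $\sum_IW(I)^3\le C_\tau N/m$.*

The functions $\pi_Q$ sum to one, so they cut $w$ into pieces.

**Lemma 3.4** *Given $w$, there are numbers $a(I)\ge0$, indexed by the dyadic cubes, with $\sum a(I)^2\le C\|w\|^2$ and the following property. Take any tree as in Lemma 3.3. Put $a_Q=\|\chi_Q\|_I\,a(I)$ with $I=I_{Q^-}$, and $a_{\rm root}=0$.*

*After some edges are deleted, the components can be made into normed trees, with $D$ and $\rho$ depending only on $d$ and $\nu$, whose total cost satisfies $\operatorname{cost}(1)\le C\sum a_Q$. Moreover there are numbers $v_Q\ge0$ with sum $\|w\|^2$ such that, for all $z_Q\in[0,1]$,*

$$\Big\|w\Big[\sum z_Q\pi_Q\Big]\Big\|\le\Big(\sum z_Qv_Q\Big)^{1/2}+C\operatorname{cost}(z)+C\sum(z_Q+z_{Q^-})\,a_Q .\tag{4}$$

*In the last sum parents are taken in the original tree.*

### 3.3 Proof of Theorem 3.1

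The case $w=0$ is trivial, so let $\|w\|=1$. We choose first a small $\tau$ and then a large integer $R$. If $N\le R^R$, the single function $\zeta=1$ is the required splitting. Assume $N>R^R$.

*The size of the pieces.* Rank the numbers $a(I)$ in decreasing order and put $n_i=9N/R^i$. Each rank belongs to at most two of the intervals $(n_{i+1},2n_i]$. Hence, for some $1\le i\le R$, the sum of $a(I)^2$ over the ranks in this interval is at most $C/R$. Apply Lemma 3.3 with $m=R^i$.

By Hölder's inequality, the $\ell_2$ norm of $W$ on any $q$ cubes is at most $C_\tau q^{1/6}(N/m)^{1/3}$. Use this first on the cubes of rank at most $n_{i+1}$. Use it again on the remaining cubes with $W(I)\neq0$. There are at most $n_i$ of these, so the sum of their $a(I)^2$ is at most $C/R$. We obtain

$$\sum_Qa_Q=\sum_IW(I)a(I)\le C_\tau R^{-1/6}\sqrt{N/m}.\tag{5}$$

*Regrouping.* Apply Lemma 3.2 to every component in Lemma 3.4, and collect the results into one splitting $(t_\alpha,z_\alpha)$ of the nodes. The functions $\zeta_\alpha=\sum_Q z_{\alpha,Q}\pi_Q$ that do not vanish on $U$ form a splitting of $U$ of width at most $3dmk_1$.

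Call a point *shared* if more than one $\pi_Q$ is positive there. If $0<\zeta_\alpha(x)<1$, there is a $Q$ with $\pi_Q(x)>0$ such that either $z_{\alpha,Q}$ is fractional, or $x$ is shared and $z_{\alpha,Q}=1$. The first case contributes at most $3dm\cdot9\tau N/m$ to the waste. The second contributes at most the number of pairs $(Q,x)$ in (a) with $x$ shared, which is at most $2C\tau N$. So the waste is at most $C\tau N$.

By (4) and (5) we have $\|w[\zeta_\alpha]\|\le A_\alpha+B_\alpha$, where

$$\sum t_\alpha A_\alpha^2\le1,\qquad\sum t_\alpha B_\alpha\le\xi\sqrt{N/m},\qquad\xi=C_\tau R^{-1/6}.$$

*Damping the large errors.* Let $c_\alpha=\min(1,\sqrt{m/N}/B_\alpha)$, and replace $(t_\alpha,\zeta_\alpha)$ by $(t_\alpha/c_\alpha,\,c_\alpha\zeta_\alpha)$. This is still a splitting. The waste grows by at most

$$3dmk_1\sqrt{N/m}\,\sum t_\alpha B_\alpha\le3dk_1\xi N.$$

The energy is at most

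$$\sum t_\alpha c_\alpha(A_\alpha+B_\alpha)^2\le(1+\sqrt\xi)^2 .$$

Since $k_1$ does not depend on $R$, the theorem follows by taking $\tau$ small and then $R$ large. ∎

## 4 A Near-Equivalence Between Local and Global Minima

Call two sets *$k$-neighbors* if their symmetric difference has at most $k$ points. Let $L$ and $G$ be finite sets of centers. We apply Theorem 3.1, with a parameter $\eta_0\le1/8$, to

$$U=L\cup G,\qquad w=P_Gf-P_Lf .$$

Form $S_\alpha$ from $L$ by adding the points of $G\setminus L$ where $\zeta_\alpha>0$ and removing the points of $L\setminus G$ where $\zeta_\alpha=1$. This is a $k$-neighbor of $L$, and the function $P_Lf+w[\zeta_\alpha]$ has its centers in $S_\alpha$. Therefore

$$e(L)-e(S_\alpha)\ge2\langle f-P_Lf,\,w[\zeta_\alpha]\rangle-\|w[\zeta_\alpha]\|^2 .$$

Since $\sum t_\alpha w[\zeta_\alpha]=w$, summing gives

$$\sum t_\alpha\big(e(L)-e(S_\alpha)\big)\ge e(L)-e(G)-\eta_0\|w\|^2.\tag{6}$$

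The bound on the waste gives

$$\sum t_\alpha\big(|S_\alpha|-|L|\big)\le|G|-|L|+\eta_0|U| .\tag{7}$$

**Theorem 4.1** *Let $\nu$ be non-integer. For every $\eta>0$ there is $k=k(\eta,d,\nu)$ such that the following holds for all $f\in\mathcal H$, all $\lambda>0$ and all $X\subset\mathbb R^d$, finite or not. If a finite set $L\subset X$ has no $k$-neighbor in $X$ of smaller cost $E_\lambda$, then*

$$E_\lambda(L)\le(1+\eta)\,E_\lambda(G)\quad\text{for every finite }G\subset X .$$

*Proof.* By local minimality, the left side of (6) is at most $\lambda$ times the left side of (7). Also $\|w\|^2\le2e(L)+2e(G)$ and $|U|\le|L|+|G|$. Hence $(1-2\eta_0)E_\lambda(L)\le(1+2\eta_0)E_\lambda(G)$, and we take $\eta_0$ small. ∎

For Problem 2.1 we can avoid any loss in the error. We use a block version of the floating search of Pudil, Novovičová and Kittler (1994). Let $n^*=\lfloor(1+\eta)n\rfloor$. We assume $n^*<l$, since otherwise all of $X$ can be used.

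**Algorithm.** *Keep a table of sets $L_0,\dots,L_{n^*}\subset X$ with $|L_j|=j$, initially arbitrary. In each round, list all the $k$-neighbors of the sets in the table. Then replace each $L_j$ by the listed set of least error among those with at most $j$ points, adding arbitrary points to bring its size to $j$.*

By (2), a round solves at most $(n^*+1)(l+1)^k$ linear systems of size at most $n^*$.

**Theorem 4.2** *Let $\nu$ be non-integer and $0<\eta\le1$. There are constants $k$ and $C'$, depending only on $\eta$, $d$ and $\nu$, such that the following holds for all $f\in\mathcal H$, all finite $X\subset\mathbb R^d$, all $n\ge1$ and all $\epsilon>0$. After*

$$C'\,n\log\big(2+\|P_Xf\|^2/\epsilon\big)$$

*rounds, the table contains a set $S$ with*

$$|S|\le(1+\eta)n\qquad\text{and}\qquad e(S)\le\sigma_n+\epsilon .$$

*Proof.* We first remove the last term of (6) when $e(G)\le e(L)$. Let $w'=P_Uf-P_Lf$. Then $\|P_Uf-P_Gf\|\le\|w'\|$, and so $\|w\|\le2\|w'\|$.

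Split $w'$ by Theorem 3.1, and use the sets $L\cup\operatorname{supp}\zeta'_\alpha$ as moves. As in (6), their weighted gain in error is at least $(1-\eta_0)\|w'\|^2$. Their weighted increase in size is at most $(1+\eta_0)|U|$. Multiply their weights by $8\eta_0$ and add them to the previous moves. The combined family has total weight at most $3|U|$, and

$$\sum t_\alpha\big(e(L)-e(S_\alpha)\big)\ge e(L)-e(G),\qquad\sum t_\alpha\big(|S_\alpha|-|L|\big)\le|G|-|L|+10\eta_0|U| .\tag{8}$$

Now let $G$ solve Problem 2.1. Take $\eta_0=\eta/120$, let $k'$ be the corresponding width, and put

$$\kappa=\frac{\eta}{36k'^2},\qquad j_0=\lceil(1+\eta/2)n\rceil,\qquad j_1=n^*-k' .$$

Choose $k\ge k'$ so large that $n>k$ implies $j_0\le j_1$ and $e^{-\kappa(j_1-j_0)}\le\kappa/(36n)$. If $n\le k$, then $G$ is a neighbor of $L_0=\emptyset$ and one round suffices. Assume $n>k$.

The least error in the table never increases. We may therefore assume that every set of at most $n^*$ points met by the algorithm has error greater than $\sigma_n$. Define

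$$h(j)=1-e^{\kappa(\max(j,j_0)-j_1-1)},\qquad\Psi=\min_{j_0\le j\le j_1}\frac{e(L_j)-\sigma_n}{h(j)} .$$

We have $\kappa/2\le h(j)\le1$ for $j\le j_1$, and $h(j)\le0$ for $j>j_1$.

Apply (8) to a set $L=L_j$ that attains $\Psi$. Here $|U|\le3n$. By adding the trivial move we can make the total weight exactly $9n$. We write $\mathbb E$ for the average under the normalized weights. Then

$$\mathbb E\big(e(S_\alpha)-\sigma_n\big)\le\Big(1-\frac1{9n}\Big)\big(e(L)-\sigma_n\big),\qquad\mathbb E\big(|S_\alpha|-j\big)\le-\frac\eta{36}.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, the second inequality gives $\mathbb E\,e^{\kappa(|S_\alpha|-j)}\le1$. Therefore

$$\mathbb E\,h(|S_\alpha|)\ge h(j)-e^{-\kappa(j_1-j_0)}\ge\Big(1-\frac1{18n}\Big)h(j).$$

Let $\Psi'>0$ be the value of $\Psi$ after the round. Every $S_\alpha$ is listed and has at most $n^*$ points, and it satisfies

$$e(S_\alpha)-\sigma_n\ge\Psi'\,h(|S_\alpha|).$$

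For $|S_\alpha|\le j_1$ this follows from the update rule, and for larger sets the right side is not positive. Averaging gives $\Psi'\le(1-\frac1{18n})\Psi$. Initially $\Psi\le2\|P_Xf\|^2/\kappa$, and the table always contains a set of error at most $\sigma_n+\Psi$. ∎

## 5 Conclusions and remarks

For Matérn kernels of non-integer order in a fixed dimension, the $L_0$ problem behind the SVM admits a polynomial-time approximation scheme. Its $L_1$ relaxation, in contrast, can be off by an unbounded factor. We add a few remarks.

- Taking $X=\mathbb R^d$ in Theorem 4.1 covers approximation with free centers.

- Section 4 uses only orthogonal projections and the Gram matrix of the dictionary. In $L_2(\mathbb R^d)$, the Gram matrix of the translates of (1) is a multiple of a Matérn matrix of order $2\nu+d/2$. When this order is not an integer, both theorems also hold for the original $L_2$ form of the sparse cost. The algorithm then needs the $L_2$ products of $f$ with the translates.

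- If $f$ is the kernel mean of a signed measure, $e(S)$ is the squared worst-case error of the best quadrature rule with nodes $S$. The results therefore apply to the choice of quadrature nodes.

- The value of $k$ given by the proof is far too large for computation. We do not know how small it can be.

- Integer orders, and with them thin-plate splines in the plane, are not covered. The exponent $\nu-\lfloor\nu\rfloor$ in appendix C vanishes there, and the norms no longer grow geometrically along the tree. We also make no claim about noisy data.

## A Proof of Lemma 3.2

In this appendix constants depend only on $D$ and $\rho$, and $a=1/(1-\rho)$.

### A.1 A finiteness principle

The use of Helly's theorem below follows Fefferman (2005), and the induction on the dimension is in the spirit of Fefferman and Shvartsman (2018). Since our norms change shape from node to node, we give a full proof.

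**Lemma A.1** *Let every node of a normed tree have a convex set $H_Q\subset\mathcal P$, and let $k_0=(D+1)^{2D+3}$. Suppose that any $k_0$ or fewer of the constraints $p_Q\in H_Q$ are satisfied by some field of slope at most $1$. Then all of them are satisfied by a field of slope at most $C_0=C_0(D,\rho)$.*

*Proof.* Let $\Gamma_\ell(Q)$ be the set of $p$ with the following property: any $(D+1)^\ell$ or fewer constraints in the subtree of $Q$ are satisfied by a field on that subtree with $p_Q=p$ and with steps of norm at most $1$ below $Q$. These sets are convex, decrease with $\ell$, and lie in $H_Q$.

They have a *transport* property. If $\ell\ge1$, $p\in\Gamma_\ell(Q)$ and $Q'$ lies below $Q$, there is $p'\in\Gamma_{\ell-1}(Q')$ that can be reached from $p$ by steps of norm at most $1$ along the path. Indeed, each set of at most $(D+1)^{\ell-1}$ constraints in the subtree of $Q'$ defines a convex set of reachable values from which those constraints can be met. Any $D+1$ of these convex sets intersect, so Helly's theorem applies. We have $|p'-p|_Q\le a$, and $|p'-p|_{Q'}\le1$ if $Q'$ is a child of $Q$. The same argument gives a point of norm at most $1$ in $\Gamma_{2D+2}({\rm root})$.

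Put $R_{D+1}=1$, $B_q=100D^2R_{q+1}$ and $R_q=20aB_q$. Let $\Sigma_q\subset\mathbb R^q$ be a regular simplex with center $0$ and inradius $R_q$, so that its circumradius is $qR_q$. For $q=0$ it is a point. A *$q$-frame* at $Q$ is an affine isometry $\Lambda$ of $\mathbb R^q$ into $(\mathcal P,|\cdot|_Q)$ with $\Lambda(\Sigma_q)\subset\Gamma_{2(D-q)+2}(Q)$.

We prove the following claim by downward induction on $q\le D$.

*Given a $q$-frame $\Lambda$ at $Q_0$, all the constraints in the subtree of $Q_0$ are satisfied by a field with $p_{Q_0}=\Lambda(0)$ and steps of norm at most $B_0+1$.*

The case $q=0$ at the root proves the lemma.

Write $\ell=2(D-q)+2$, $R=R_q$, $B=B_q$ and $|\cdot|_0=|\cdot|_{Q_0}$. For each $Q$ below $Q_0$, transport the vertices of $\Lambda(\Sigma_q)$ directly from $Q_0$ to $Q$. This defines an affine map $\Lambda_Q$ with

$$\Lambda_Q(\Sigma_q)\subset\Gamma_{\ell-1}(Q),\qquad|\Lambda_Q-\Lambda|_0\le a\ \text{ on }\Sigma_q .$$

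Let $\Lambda_{Q_0}=\Lambda$. We descend the tree, keeping $p_Q=\Lambda_Q(u_Q)$ with $|u_Q|\le R/2$, and starting from $u_{Q_0}=0$.

Let $Q'$ be a child of $Q$. Transporting the vertices of $\Lambda_Q(\Sigma_q)$ by one step gives an affine map $\Lambda'$ with

$$\Lambda'(\Sigma_q)\subset\Gamma_{\ell-2}(Q'),\qquad|\Lambda'-\Lambda_Q|_{Q'}\le1\ \text{ on }\Sigma_q .$$

Since $|\Lambda'-\Lambda|_0\le a+1\le R/2$ on $\Sigma_q$, the linear part $M$ of $\Lambda'$ satisfies

$$|My|_{Q'}\ge|My|_0\ge|y|/2.$$

Put $p'=\Lambda'(u_Q)$. In the next two cases distances and orthogonality refer to $|\cdot|_{Q'}$.

*Case 1: all of $\Lambda_{Q'}(\Sigma_q)$ is within $B$ of the plane $\Lambda'(\mathbb R^q)$.* Write the orthogonal projection of $\Lambda_{Q'}(u)$ on this plane as $\Lambda'(Tu)$. For $u\in\Sigma_q$ we have $|M(Tu-u)|_0\le B+2a+1$, and hence $|Tu-u|\le R/2$. The map $u\mapsto u_Q+u-Tu$ sends the ball of radius $R$ into itself, so it has a fixed point $u_{Q'}$.

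Then $Tu_{Q'}=u_Q$, and $p_{Q'}=\Lambda_{Q'}(u_{Q'})$ is within $B+1$ of $p_Q$. Adding up the steps from $Q_0$ gives $|p_{Q'}-\Lambda(0)|_0\le a(B+1)$. Therefore $|u_{Q'}|\le a(B+2)\le R/2$, and the descent continues.

*Case 2: some $p''\in\Lambda_{Q'}(\Sigma_q)$ is at distance $h>B$ from the plane.* This forces $q<D$. Write $p''=p'+v+My''$, where $v$ is orthogonal to the plane and has length $h$. Since $|p''-p'|_0\le3DR$ and $|v|_0\le h$, we have $|y''|\le2(h+3DR)$.

The convex set $\Gamma_{\ell-2}(Q')$ contains $p''$ and all the points $p'+My$ with $|y|\le R/2$. It therefore contains $p'+cv+My$ whenever

$$0\le c\le1/2,\qquad|y|+c|y''|\le R/4 .$$

Put $R'=DR_{q+1}$. These conditions hold for $0\le c\le2R'/h$ and $|y|\le2R'$, because $B=100DR'$ and $R\ge2000R'$. Thus $\Gamma_{\ell-2}(Q')$ contains a $(q+1)$-dimensional ball of radius $R'$ with center $p'+R'v/h$. This gives a $(q+1)$-frame at $Q'$ whose center is within $R'+1\le B+1$ of $p_Q$. The induction hypothesis completes the field on the subtree of $Q'$. ∎

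### A.2 The dual statement

**Lemma A.2** *In a normed tree with $J$ nodes, the vector $1$ is a sum of at most $J$ non-negative vectors, each with at most $k_0$ non-zero entries, whose costs add up to at most $C_0\operatorname{cost}(1)$.*

*Proof.* For $z\ge0$ let $\psi(z)$ be the least total cost of a decomposition of $z$ into non-negative vectors with at most $k_0$ non-zero entries. The minimum is attained, because vectors with the same support can be merged. The function $\psi$ is finite and sublinear on the orthant. So there is a vector $y$ with $y\cdot z\le\psi(z)$ for all $z\ge0$ and $y\cdot1=\psi(1)$.

For $z\ge0$ supported on a given set of at most $k_0$ nodes we have $y\cdot z\le\operatorname{cost}(z)$. By (3) and the minimax theorem, some field of slope at most $1$ satisfies $\mu_Q(p_Q)\ge y_Q$ on that set. By Lemma A.1, a field of slope at most $C_0$ satisfies all these inequalities. Summing them gives $\psi(1)\le C_0\operatorname{cost}(1)$.

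Finally, rescaling the vectors of an optimal decomposition is a linear program with $J$ equality constraints. A basic optimal solution uses at most $J$ of them. ∎

### A.3 Making most entries equal to zero or one

Let $A$ be a large integer, $m_i=A^i$, and $k_1=k_0m_{A+1}$. If $J\le k_1$ the trivial splitting works, so assume $J>k_1$. We call the vectors $y^\beta$ of Lemma A.2 *atoms*.

*Nested partitions.* For each $i\le A+1$ there are at most $J/m_i$ nodes whose removal leaves components of fewer than $m_i$ nodes. To find them, repeatedly take a lowest node whose remaining subtree has at least $m_i$ nodes, and cut off that subtree. Let $Y_i$ be the union of these sets over the indices $i,\dots,A+1$, closed under lowest common ancestors. Then $|Y_i|\le4J/m_i$.

The single nodes of $Y_i$ and the components of its complement form a partition into at most $13J/m_i$ *cells*, each of size at most $m_i$. The partitions become coarser as $i$ grows. Because $Y_i$ is closed under common ancestors, at most one of its nodes hangs directly below any component.

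The number of cells met by an atom is at most $k_0$ and does not increase with $i$. So for some $i\le A$ at most $k_0J/A$ atoms meet more cells of level $i$ than of level $i+1$. We call these atoms *bad*, and we call the cells of the two levels *small* and *big*. Each bad atom enters the splitting with weight $1$.

Let $y$ be the sum of the good atoms. It equals $1$ except on at most $k_0^2J/A$ nodes. A good atom meets each big cell in at most one small cell.

*Cost of a selection of small cells.* Let $z=uy$, where $u$ takes values in $[0,1]$ and is constant on small cells. On a big cell with top node $T$ we have $z=\sum u_\beta y^\beta$. The sum is over the good atoms that meet the cell, and $u_\beta$ is the value of $u$ on the small cell that the atom meets there.

If the subtree of $Q$ lies inside the big cell, then $F_Q(z)=\sum u_\beta F_Q(y^\beta)$. The other nodes of the cell form a path descending from $T$, and for them

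$$F_Q(z)=F_T(z)+\sum u_\beta\big(F_Q(y^\beta)-F_T(y^\beta)\big).$$

The dual norms decrease geometrically along this path. With $Q$ ranging over the cell, we get

$$\sum_{Q}\|F_Q(z)\|_Q\le a\|F_T(z)\|_T+(1+a)\sum_\beta u_\beta\sum_Q\|F_Q(y^\beta)\|_Q.\tag{9}$$

*Choosing the selections.* Contract each big cell to a single node. Give it the norm of its top node and the functional $\sum y_Q\mu_Q$, summed over the cell. The result is a normed tree, in which the cost of $1$ is at most $\operatorname{cost}(y)\le C_0\operatorname{cost}(1)$. By Lemma A.2 we can write $1=\sum t_\gamma\bar z_\gamma$ on the contracted tree, with total weighted cost at most $C_0^2\operatorname{cost}(1)$. We normalize each $\bar z_\gamma$ to have largest entry $1$, so that $\sum t_\gamma\le13J/m_{i+1}$.

For each $\gamma$ consider the polytope of the functions $u$ as above that vanish on the big cells outside the support of $\bar z_\gamma$ and satisfy

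$$\sum u_Qy_Q\mu_Q=\bar z_\gamma\sum y_Q\mu_Q\quad\text{on each big cell of the support.}$$

These are at most $k_0D$ equations, so a vertex is fractional on at most $k_0D$ small cells. The function $\bar z_\gamma$ belongs to the polytope. Write it as an average of vertices $u$, and put the corresponding non-zero vectors $uy$ into the splitting, dividing the weight $t_\gamma$ accordingly.

Together with the bad atoms this is a splitting of width at most $k_1$. Its waste comes from the bad atoms, from the nodes where $y<1$, and from the fractional small cells. It is at most

$$\frac{(2k_0^2+13k_0D)J}{A},$$

which is less than $\tau J$ for large $A$.

The equations of the polytope make $F_T(uy)$ equal to the flow of $\bar z_\gamma$ in the contracted tree. Also, the weighted sum of the functions $u$ is $1$. Summing (9) therefore bounds the total cost by $\big(aC_0^2+(2+a)C_0\big)\operatorname{cost}(1)$. ∎

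## B Proof of Lemma 3.3

The construction is a smooth version of the trees of Arya et al. (1998), with cuts chosen by region growing (Leighton and Rao, 1999). Fix an integer $p\ge3(d+2r)$ with $\rho_0^{p/2}\le1/4$, and put $\theta=1/(2p+2)$.

### B.1 The construction

Given $\chi_Q$, let $U_Q=\{x\in U:\chi_Q(x)>0\}$ and $n=|U_Q|$. If $n\le3dm$, then $Q$ is a leaf.

Otherwise define the *core* of $Q$ as the box that runs, in each coordinate, from the $m$-th smallest to the $m$-th largest value on $U_Q$. Fewer than $2dm$ points of $U_Q$ lie outside it, so its longest side $\ell$ is positive. Let $x_Q$ be its center. Let $I_Q$ be the dyadic cube that contains $x_Q$ and has side $\delta_Q\in[\ell,2\ell)$.

*Trimming.* Divide the region around the core, up to sup-norm distance $\ell$, into $\lceil2d/\tau\rceil$ shells of equal thickness. One of them contains at most $\tau m$ points of $U_Q$. Let $\psi$ be a smooth function with values in $[0,1]$ that passes from $1$ inside to $0$ outside across this shell.

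*Cutting.* Let the longest side of the core be $[0,\ell]$ in the coordinate $x^1$. After a reflection we may assume that at most $n/2$ points have $x^1<\ell/2$. Put

$$\xi_1=\ell/3,\qquad\xi_{j+1}=\xi_j+\frac{\ell}{12j^2},\qquad c_j=\#\{x\in U_Q:x^1\le\xi_j\}.$$

Then $\xi_j<\ell/2$ and $m\le c_j\le n/2$. Let $j=j_Q$ be the first index with

$$c_{j+1}-c_j\le\tau c_j(m/c_j)^\theta,\tag{10}$$

and put $c_Q=c_j$. Let $\varphi$ be a smooth function of $x^1$ that decreases from $1$ to $0$ on $[\xi_j,\xi_{j+1}]$. The two children receive the functions $\chi_Q\varphi_Q^\pm$, where $\varphi_Q^-=\psi\varphi$ and $\varphi_Q^+=\psi(1-\varphi)$. With the usual cutoffs,

$$|\partial^\beta\varphi_Q^\pm|\le C_\tau\,(j_Q^2/\delta_Q)^{|\beta|},\qquad|\beta|\le2r.\tag{11}$$

Each child has at most $n-c_Q$ points, so the construction ends. Each failure of (10) increases $(c_j/m)^\theta$ by at least $\theta\tau/2$. Hence

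$$c_Q\ge m\,(\theta\tau j_Q/2)^{1/\theta}.\tag{12}$$

The core of an internal child lies in the core of its parent, and its side in the direction of the cut is at most $2\ell/3$. So the longest side shrinks by a factor $2/3$ within $d$ generations. Since $\psi$ is supported in $5I_Q$, this proves (b).

### B.2 Counting

Say that $x$ *stops* at $Q$ if it belongs to $U_Q$ but to the set of no child of $Q$. Let $T(Q)$ be the number of stops in the subtree of $Q$. We claim that $T(Q)\le n\,h(n)$, where

$$h(n)=\exp\Big(A\tau\big(1-(m/n)^\theta\big)_+\Big),\qquad A=\big((3/2)^{-\theta}-2^{-\theta}\big)^{-1}.$$

This is clear at the leaves. At an internal node let $c=c_j$ and $c'=c_{j+1}$. For $\tau\le1/2$ we have $c'\le3c/2$. By induction,

$$T(Q)\le c'h(c')+(n-c)h(n).$$

By (10) and the choice of $A$, we have $c'h(c')\le c\,h(2c)\le c\,h(n)$, which proves the claim. For small $\tau$ it follows that $T({\rm root})\le(1+C\tau)N\le2N$.

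Now fix $c$ and mark the internal nodes with $c_Q\ge c$. At a marked node, $T$ exceeds its value at either child by at least $c$. At every node it is at least the sum of its values at the children. Induction then shows that a subtree contains at most $\max(0,2T/c-1)$ marked nodes. Thus

$$\#\{Q:c_Q\ge c\}\le4N/c .\tag{13}$$

With $c=m$ this gives at most $8N/m+1\le9N/m$ nodes in all.

At an internal node $\pi_Q=\chi_Q(1-\psi)$, which vanishes on the core. If $\pi_Q(x)>0$, then either $x$ stops at $Q$, or $x$ is one of the at most $\tau m$ points of the trimming shell. This proves (a).

### B.3 Derivatives

For a node $Q$ other than the root let

$$X_Q=\max_{i\ge0}\ \rho_0^{i/2}\,j_{P_i}^2\ \ge1,$$

where $P_i$ lies $i$ generations above $Q^-$. Fix a cube $I$ of side $\delta$, and consider the nodes with $I_{Q^-}=I$. By (b) they form at most $C$ antichains. Let $X$ be the largest of their values $X_Q$.

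Cover $5I$ by at most $CX^d$ cubes $E$ of side $\delta/X$. On each of them use the submultiplicative norm

$$|\chi|_E=\sum_{|\beta|\le2r}\frac{(\delta/X)^{|\beta|}}{\beta!}\sup_E|\partial^\beta\chi| .$$

For the ancestors of the nodes under consideration we have $(\delta/X)\,j_{P_i}^2/\delta_{P_i}\le3\rho_0^{i/2}$. Since $\varphi^++\varphi^-\le1$, estimate (11) gives

$$|\varphi^+_{P_i}|_E+|\varphi^-_{P_i}|_E\le1+C_\tau\rho_0^{i/2}.$$

Descend from the root at random, choosing each child with probability proportional to $|\varphi^\pm|_E$, and arbitrarily if both norms vanish. Then $|\chi_Q|_E$ is at most $C_\tau$ times the probability of visiting $Q$. These probabilities add up to at most $1$ on an antichain. Summing over the cubes $E$ and returning to the scale $\delta$ gives $W(I)\le C_\tau X^{d+2r}$.

Consequently

$$\sum_IW(I)^3\le C_\tau\sum_QX_Q^p\le C_\tau\sum_P\sum_{i\ge0}2^{i+1}\rho_0^{ip/2}j_P^{2p}\le C_\tau\sum_Pj_P^{2p}.$$

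By (12) and (13), at most $C_\tau(N/m)j^{-2p-2}$ internal nodes have $j_P\ge j$. The last sum is therefore at most $C_\tau N/m$, which proves (c). ∎

## C Proof of Lemma 3.4

### C.1 Energy in position and scale

We identify the coefficients $b_x$ with the measure $b$ that has mass $b_x$ at $x$. Let $\gamma_t$ be the centered Gaussian density with covariance $t^2I$. By (1), for a suitable constant $c$, the map

$$\Phi b(y,t)=c\,t^se^{-t^2/2}(\gamma_t*b)(y)$$

satisfies $\|\Phi(\zeta b)\|_2=\|w[\zeta]\|$ for every $\zeta$, where the first norm is that of $L_2(dy\,dt/t)$.

Let $b^{(t)}=(1-t^2\Delta)^{-r}b$, which is in $L_2(\mathbb R^d)$. For a dyadic cube $I$ with side $\delta$ and center $x_I$, put $\omega_I(x)=(1+|x-x_I|/\delta)^{-d-1}$ and

$$a(I)^2=\delta^{2s}e^{-\delta^2/2}\int\omega_I|b^{(\delta)}|^2+\int_0^\delta\frac{t^2}{\delta^2}\,t^{2s}e^{-t^2}\int\omega_I|b^{(t)}|^2\,\frac{dt}t .$$

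The weights $\omega_I$ of the cubes of one size have a bounded sum. The integral of

$$t^{2s}e^{-t^2/2}(1+t^2|\omega|^2)^{-2r}$$

against $dt/t$ is at most $C(1+|\omega|^2)^{-s}$, and so is its sum over dyadic $t$. Plancherel's theorem then gives $\sum a(I)^2\le C\|w\|^2$.

Let $\chi$ be smooth and supported in $5I$. We need two estimates.

First, suppose that $|\partial^\beta h|\le\delta^{\nu-|\beta|}e^{-\delta^2/4}$ on $5I$ for $|\beta|\le2r$. Writing $\langle\chi b,h\rangle=\int b^{(\delta)}(1-\delta^2\Delta)^r(\chi h)$ and using the Cauchy–Schwarz inequality, we get

$$|\langle\chi b,h\rangle|\le C\|\chi\|_I\,a(I).\tag{14}$$

Second,

$$\big\|1_{t\le\delta}\,\big(\Phi(\chi b)-\chi\,\Phi b\big)\big\|_2\le C\|\chi\|_I\,a(I).\tag{15}$$

Indeed, $\gamma_t*(\chi b)-\chi\,(\gamma_t*b)$ is obtained by integrating $b^{(t)}(x)$ against the kernel

$$(1-t^2\Delta_x)^r\big[\gamma_t(y-x)\,(\chi(x)-\chi(y))\big].$$

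Every term contains a derivative or a difference of $\chi$, and vanishes unless $x$ or $y$ is in $5I$. For $t\le\delta$ the kernel is therefore bounded by

$$C\|\chi\|_I\,(t/\delta)\,\omega_I(x)^{1/2}\,\gamma_{2t}(y-x).$$

Young's inequality gives (15).

### C.2 The normed trees

Delete the two edges below every internal node with $\delta_Q>1$. Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. Put $M_Q(p)=\langle\chi_Qb,p\rangle$ if $Q$ is still joined to its parent, and $M_Q=0$ otherwise. Define

$$\mu_Q=M_Q-\sum_{Q'\text{ child of }Q}M_{Q'} .$$

Then $F_Q(1)=M_Q$. An isolated node has $\mu_Q=0$ and can be given any norm.

On the other components we start from the norms

$$[p]_Q^2=\sum_{|\beta|\le\lfloor\nu\rfloor}\big(\delta^{|\beta|-\nu}\partial^\beta p(x)\big)^2 .$$

Here $(x,\delta)=(x_Q,1)$ at the root of a component, and $(x,\delta)=(x_{Q^-},\delta_{Q^-})$ at its other nodes. Let

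$$\rho=\rho_0^{(\nu-\lfloor\nu\rfloor)/2}<1.$$

If $Q'$ lies $i$ generations below $Q$, then Taylor's formula and Lemma 3.3(b) give $[p]_Q\le C\rho^{2i}[p]_{Q'}$. Hence the norms

$$|p|_Q^2=\sum_{i\ge0}\rho^{-2i}\,[p]_{Q_i}^2,$$

where $Q_i$ is the $i$-th ancestor of $Q$ in its component and $Q_0=Q$, are uniformly equivalent to $[p]_Q$. They satisfy $|p|_{Q^-}\le\rho|p|_Q$.

By (14) we have $\|M_Q\|_Q\le Ca_Q$. Therefore $\operatorname{cost}(1)\le C\sum a_Q$.

### C.3 The main estimate

Put $\tilde\chi_Q(y,t)=\chi_Q(y)\,1_{t\le\delta_{Q^-}}$ and $\tilde\chi_{\rm root}=1$. Form the functions $\tilde\pi_Q$ from these as in Lemma 3.3(a). They are non-negative, because the scales do not increase along a branch, and they sum to one. We take

$$v_Q=\iint\tilde\pi_Q\,|\Phi b|^2\,\frac{dy\,dt}{t}.$$

Let $g$ be a unit vector of $L_2(dy\,dt/t)$. For every $\zeta$ we have $\langle\Phi(\zeta b),g\rangle=\langle\zeta b,u\rangle$, where

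$$u=\int_0^\infty u_t\,\frac{dt}t,\qquad u_t=c\,t^se^{-t^2/2}\,\gamma_t*g(\cdot,t).$$

By the Cauchy–Schwarz inequality,

$$|\partial^\beta u_t|\le C\,t^{\nu-|\beta|}e^{-t^2/2}\,\|g(\cdot,t)\|_{L_2}.$$

Let $u^{>\delta}$ be the part of the integral over $t>\delta$. For $|\beta|\le2r$, a second application of the inequality gives:

- $|\partial^\beta u^{>\delta}|\le C\delta^{\nu-|\beta|}$, if $|\beta|>\nu$;
- $|\partial^\beta(u^{>\delta'}-u^{>\delta})|\le C\delta^{\nu-|\beta|}$ and $|\partial^\beta u^{>\delta}|\le C$, if $|\beta|<\nu$ and $\delta'\le\delta$;
- $|\partial^\beta u^{>\delta}|\le C\delta^{\nu-|\beta|}e^{-\delta^2/4}$, if $\delta>1$.

For an internal node with $\delta_Q\le1$, let $p_Q\in\mathcal P$ be the Taylor polynomial of $u^{>\delta_Q}$ at $x_Q$. Put $p_Q=0$ at the other internal nodes, and $p_Q=p_{Q^-}$ at the leaves. By the first two bounds, this field has slope at most $C$ on every component.

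Now fix a node $Q$ other than the root, and let $\delta=\delta_{Q^-}$. Apply (15) to the scales $t\le\delta$. Apply (14) to $u^{>\delta}-p_{Q^-}$, using the first bound and Taylor's formula if $\delta\le1$, and the third bound if $\delta>1$. This gives

$$\big|\langle\chi_Qb,u\rangle-\langle\tilde\chi_Q\Phi b,g\rangle-M_Q(p_{Q^-})\big|\le Ca_Q .\tag{16}$$

At the root the left side is zero.

Let $\zeta=\sum z_Q\pi_Q=\sum(z_Q-z_{Q^-})\chi_Q$, with $z_{Q^-}=0$ at the root, and let $\tilde\zeta=\sum z_Q\tilde\pi_Q$. We sum the expressions inside (16) with coefficients $z_Q-z_{Q^-}$. The polynomial terms add up to

$$\sum z_Q\,\mu_Q(p_Q)-\sum z_Q\,M_Q(p_Q-p_{Q^-}),$$

which is at most $C\operatorname{cost}(z)+C\sum z_Qa_Q$ by (3). Therefore

$$\langle\Phi(\zeta b),g\rangle\le\|\tilde\zeta\,\Phi b\|_2+C\operatorname{cost}(z)+C\sum(z_Q+z_{Q^-})\,a_Q .$$

Since $0\le\tilde\zeta\le1$, we have $\|\tilde\zeta\,\Phi b\|_2^2\le\sum z_Qv_Q$. Taking the supremum over $g$ proves (4). ∎
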